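# Approximate Maximum Rank Aggregation in a Stream: The Memory Cost of Beating Factor Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *maximum rank aggregation*, $m$ voters rank $n$ candidates, and one seeks a ranking whose largest Kendall-tau distance to a voter is minimum. Remembering any single vote gives a 2-approximation. Alvin and Chakraborty (FSTTCS'23) showed that a streaming algorithm storing constantly many rankings achieves factor $1+\varepsilon$ when the votes follow a Mallows model. We study how much memory it takes to beat factor 2 when the votes are arbitrary.

For every $\eta$ below a very small absolute constant, we give a randomized one-pass $(2-\eta)$-approximation algorithm. Given $m$ in advance, it uses $m^{O(\eta^2\log(1/\eta))}\cdot n\cdot\mathrm{poly}(\log n,1/\eta)$ bits. For fixed $\eta$, it can be made to run in polynomial time with polylogarithmically more memory. Conversely, if $n\ge 2\log_2 m$, every $r$-pass algorithm with this guarantee needs $\Omega(m^{\eta^2/6}/(r\log^3 m))$ bits. The exponent of $m$ is thus determined up to a factor $O(\log(1/\eta))$. The same bounds on the exponent hold for the number of voters needed to certify the optimum within factor $2-\eta$.

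**Keywords and phrases** Rank Aggregation, Center Problem, Streaming Algorithms, Space Lower Bounds, Helly-type Theorems

## 1 Introduction

Elections, committees and search engines all have to turn many conflicting rankings into one. The usual measure of disagreement between two rankings is the *Kendall-tau distance*, the number of pairs of candidates that they order differently. Minimizing the total distance to the voters gives a *median* ranking. Minimizing the largest distance protects the worst-off voter and gives a *center* ranking. The latter task is called *maximum rank aggregation*. It is NP-hard [7, 14], and returning any input ranking approximates it within factor 2.

When there are many voters, it is natural to process the votes as a stream. The median is then easy in terms of memory: one pass and near-linear space in $n$ give a $(1+\varepsilon)$-approximation, if time is unrestricted [9]. Alvin and Chakraborty [4] obtained a comparable guarantee for the center when the votes are drawn from a Mallows model. They asked whether factor 2 can be beaten in polynomial time without a distributional assumption.

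Their streaming algorithm works because a small sample of Mallows votes represents the whole electorate. For arbitrary votes, the center may depend on a handful of voters, whose importance becomes visible only after they have been forgotten. This paper asks what a streaming algorithm can still guarantee.

### 1.1 Our Contribution

Our main result is that a single pass beats factor 2 on every input, with a memory exponent that is nearly quadratic in the improvement.

▶ **Theorem 1.** *There is an absolute constant $\eta_0>0$ such that the following holds for every $\eta\in(0,\eta_0]$. There is a one-pass algorithm that, given $n$, $m$ and an arbitrary stream of $m$ rankings of $n$ candidates, outputs a $(2-\eta)$-approximate center with probability at least $9/10$, using*
$$\eta^{-O(1)}\cdot m^{O(\eta^2\log(1/\eta))}\cdot n\log^2 n$$
*bits. For fixed $\eta$, it can be implemented in time polynomial in $n$ and $m$, with $\log^2 n$ replaced by $(\log n)^{O_\eta(1)}$.*

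In particular, this answers the question of [4]. The constant $\eta_0$ is extremely small and the exponent of the running time is large, so the algorithm is not meant to be practical.

The polynomial dependence on $m$ cannot be avoided, even with many passes. Let $H_2$ denote the binary entropy function.

▶ **Theorem 2.** *Let $1<\alpha<2$ and $n\ge 2\log_2 m$. Every $r$-pass algorithm that outputs an $\alpha$-approximate center of $m$ arbitrary rankings with probability at least $2/3$ uses $\Omega\big(m^{1-H_2(1/\alpha)}/(r\log^3 m)\big)$ bits. For $\alpha=2-\eta$, the exponent is at least $\eta^2/6$.*

So with $m^{o(1)}$ memory and $m^{o(1)}$ passes, no constant factor below 2 is achievable. Together, the theorems nearly determine what a given amount of memory buys.

▶ **Corollary 3.** *Suppose $n\ge2\log_2 m$ and $n^2\log^{C'}m\le s\le\sqrt m$, for a sufficiently large constant $C'$. Put $x=\log s/\log m$. With $s$ bits and unrestricted time, one pass achieves factor $2-\Omega\big(\sqrt{x/\log(1/x)}\big)$, while even $s$ passes cannot do better than $2-O(\sqrt x)$.*

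There is also a purely combinatorial consequence. Write $\mathsf{OPT}(S)$ for the optimal radius of a collection $S$. Two farthest voters always certify $\mathsf{OPT}(S)$ within factor 2. We bound the number needed to do better.

▶ **Corollary 4.** *Let $\eta\in(0,\eta_0]$. Every collection $S$ of $m$ rankings has a subcollection $S'$ of size $\eta^{-O(1)}m^{O(\eta^2\log(1/\eta))}$ with $\mathsf{OPT}(S)\le(2-\eta)\mathsf{OPT}(S')$. When $m$ is a power of two, there are collections for which size $m^{\eta^2/6}$ is necessary.*

The proof of Theorem 1 has three parts. First, we keep a small Euclidean summary of the stream and find a ranking $c$ close to all stored voters. A forgotten voter may be at almost twice the optimal distance from $c$. However, all such voters lie near one ranking $\tau$, which can be recovered from the summary (Section 3).

Second, we move $c$ slightly towards $\tau$. The step must be short, so as not to hurt the other voters. It is then shorter than our uncertainty about the forgotten voters, so an arbitrary geodesic step may move away from them. We prove an inequality on inversions (Theorem 8) showing that one of two noise-tolerant steps is always available.

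Third, one of these steps is random, and it may fail when $O(\log m)$ candidates account for a constant fraction of the disagreement. In that case, we show that every possible center has a large projection on a space of dimension $O(\log m)$. A bound for spherical codes then gives a short list of rankings, one of which is close enough to the true center (Theorem 11). The list is tested against the rest of the stream.

### 1.2 Related Works

The Kendall-tau median has a polynomial-time approximation scheme [22]. Medians under other distances and in parallel or streaming models are studied in [8, 10]. The center problem is NP-hard already for three voters [25]. Other distances are treated in [6], and a multiclass version in [24]. We know of no published streaming algorithm that beats factor 2 for the Kendall-tau center on arbitrary inputs. For binary strings, the center has an offline approximation scheme [23], and the exact Helly number of Hamming balls is determined in [3].

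Our summary is the blurred ball cover of Agarwal and Sharathkumar [1], in the one-point-per-ball form of [18]. Lemma 7 is a stability version of their $\sqrt2$ bound for farthest neighbors. For Euclidean enclosing balls, this summary gives factor $1.22$ [11], and the sharp one-pass threshold was found recently [27]. Those algorithms may output any point of the space. Ours has to output a ranking, and Theorem 2 shows that this changes the answer.

Lemma 13 adapts the classical bound for spherical codes [21] to vectors that are only partly low-dimensional. Its proof uses the rank argument of [26, 2]. Theorem 2 combines random list-decodable codes [15] with multiparty set disjointness. The appendix uses rounding of positions, as in [5], and the shifting technique [19].

## 2 Preliminaries

For a ranking $\sigma$ of $[n]$, let $\sigma(a)$ be the position of candidate $a$. We identify $\sigma$ with a 0/1 vector indexed by pairs $a<b$, where $\sigma_{ab}=1$ if $b$ precedes $a$. Let $D(\sigma,\pi)$ be the set of pairs on which $\sigma$ and $\pi$ differ. The Kendall-tau distance is
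$$d(\sigma,\pi)=|D(\sigma,\pi)|=\|\sigma-\pi\|^2 .$$
For a multiset $S$ of rankings, put $\mathtt{Obj}(S,\sigma)=\max_{\pi\in S}d(\sigma,\pi)$ and $\mathsf{OPT}(S)=\min_\sigma\mathtt{Obj}(S,\sigma)$. A ranking $\sigma$ is an *$\alpha$-approximate center* if $\mathtt{Obj}(S,\sigma)\le\alpha\,\mathsf{OPT}(S)$.

We use two elementary estimates in the spirit of [13, 12].

▶ **Fact 5.** *(a) $\sum_a|\sigma(a)-\pi(a)|\le 2d(\sigma,\pi)$.*

*(b) Let $k(a)$ be real keys with $|k(a)-\pi(a)|\le u(a)$. Every pair $\{a,b\}$ that the keys tie, or order differently from $\pi$, satisfies $|\pi(a)-\pi(b)|\le2\max(u(a),u(b))$. There are at most $4\sum_a u(a)$ such pairs.*

**Proof.** For (a), $|\sigma(a)-\pi(a)|$ is at most the number of pairs of $D(\sigma,\pi)$ containing $a$. For (b), such a pair has $|\pi(a)-\pi(b)|\le u(a)+u(b)$. Charge it to the candidate with the larger value of $u$. ◀

**Lotteries.** A *lottery* is a distribution over rankings. Let $x$ be drawn from a lottery with mean $\mu$ and variance $v=\mathbb E\|x-\mu\|^2=\sum_e\mu_e(1-\mu_e)$. Then $\mathbb E\|z-x\|^2=\|z-\mu\|^2+v$ for every vector $z$. For a ranking $\sigma$,
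$$\mathbb E\,d(\sigma,x)=\|\sigma-\mu\|^2+v=\sum_e|\sigma_e-\mu_e|.\tag{1}$$

**Constants.** Put $C=2^{17}$, $\theta=1/(2C\Lambda)$ and $\beta_1=3\theta$, where the integer $\Lambda$ is large enough that $2^{16}C\sqrt{\beta_1}\le1$. Then put
$$\kappa=\frac{\theta}{8\Lambda},\qquad \xi=\frac{\kappa}{1024},\qquad \beta_2=\Big(\frac{\xi}{45}\Big)^4,\qquad q=\frac{\beta_2}{1000},\qquad \eta_0=\frac{q\kappa}{2}.$$
All of these are absolute constants. Let $N=\lceil 8q^{-4}\ln(30m)\rceil=O(\log m)$. We assume that $\eta\le\eta_0$ and, decreasing it slightly, that $1/\eta$ is an integer.

The algorithm works with a guess $R>0$ for the optimum. To *reject* means to declare that $\mathsf{OPT}(S)>R$.

## 3 Summarizing the Stream

In this section, we describe what is stored and what can be said about the voters that are discarded.

**Description of the summary.** We keep a set $Q$ of rankings, which initially contains only the first input $x_1$. We also keep a lottery on $Q$ of maximum variance, with mean $\mu$ and variance $v$. A new ranking $\pi$ is processed as follows.

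1. If $d(\pi,x_1)>2R$, reject.
2. If $\|\pi-\mu\|^2\le v+\eta R$, discard $\pi$.
3. Otherwise, add $\pi$ to $Q$ and recompute the lottery. If now $v>R$, reject.

The first rejection is correct by the triangle inequality, and the second by (1). Let $(Q_t,\mu_t,v_t)$, for $t=1,2,\dots$, be the successive states before any rejection. The first state with $v_t\ge(1/2-2\eta)R$, if there is one, is *critical*, and we denote it by $(Q^*,\mu^*,v^*)$. A ranking $\sigma$ is *feasible* for $Q$ if $\mathtt{Obj}(Q,\sigma)\le(1+\eta)R$.

▶ **Lemma 6.** *(a) There are at most $16/\eta^2+1$ states.*

*(b) If $t\le t'$, then $\|\mu_t-\mu_{t'}\|^2\le v_{t'}-v_t$.*

*(c) If $\pi$ is discarded in a state $t$ with $v_t<(1/2-2\eta)R$, and $\sigma$ is feasible for $Q_t$, then $d(\sigma,\pi)\le(2-2\eta)R$.*

**Proof.** Mixing a ranking $\pi$ into the current lottery with weight $\lambda$ gives variance
$$v+\lambda\big(\|\pi-\mu\|^2-v\big)-\lambda^2\|\pi-\mu\|^2 .$$
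If $\pi$ is being stored, then $\|\pi-\mu\|^2\le4R$ by (1) and the first test. The choice $\lambda=\eta/8$ increases the variance by at least $\eta^2R/16$, which proves (a).

The same formula, together with maximality, shows that $\|x-\mu_{t'}\|^2\le v_{t'}$ for all $x\in Q_{t'}$. Averaging over the lottery of state $t$ proves (b).

For (c), average $d(\sigma,\pi)\le d(\sigma,x)+d(x,\pi)$ over that lottery. By (1), the result is at most $(1+\eta)R+2v_t+\eta R$. ◀

Let
$$H=\{e:\ 1/4\le\mu^*_e\le3/4\}$$
be the set of pairs on which the critical lottery is split. Each pair in $H$ contributes at least $3/16$ to $v^*\le R$, so $|H|\le6R$.

Given a ranking $c$, reverse its decision on every pair of $H$. Sort the candidates by their number of predecessors in the resulting tournament, and call this ranking $\tau$. Call an input $\pi$ *$\beta$-far* if $d(c,\pi)\ge(2-\beta)R$. The next lemma shows that all far voters resemble $\tau$.

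▶ **Lemma 7.** *Suppose the summary processes all of $S$ without rejecting, and $c$ is feasible for the final $Q$. Then $\mathtt{Obj}(S,c)\le(2+4\eta)R$. Let $12\eta\le\beta\le1/2$, and let $\pi$ be $\beta$-far. Then $\pi$ was discarded in a state $t$ with $|v_t-R/2|\le\sqrt\beta R$. If, moreover, a critical state exists and $|v^*-R/2|\le\sqrt\beta R$, then*
$$|D(c,\pi)\triangle H|\le80\sqrt\beta R,\qquad d(\tau,\pi)\le640\sqrt\beta R,\qquad \sum_{e\in H}\min(\mu^*_e,1-\mu^*_e)\ge(1-45\beta^{1/4})R .$$

**Proof.** Stored rankings are within $(1+\eta)R$ of $c$. Suppose $\pi$ is discarded in state $t$, and put $A^2=(1+\eta)R-v_t$ and $B^2=v_t+\eta R$. Then $\|c-\mu_t\|\le A$ by (1), and $\|\pi-\mu_t\|\le B$. Since $(A+B)^2\le3R$,
$$d(c,\pi)\le(A+B)^2=(2+4\eta)R-(A-B)^2\le(2+4\eta)R-\frac{(R-2v_t)^2}{3R}.$$
This proves the bound on $\mathtt{Obj}(S,c)$. For $\beta$-far $\pi$, it gives $(R-2v_t)^2\le3(\beta+4\eta)R^2\le4\beta R^2$.

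Put $z=(c+\pi)/2$. By the parallelogram law,
$$4\|z-\mu_t\|^2\le2A^2+2B^2-d(c,\pi)\le4\beta R/3 .$$
By Lemma 6(b), $\|\mu_t-\mu^*\|^2\le2\sqrt\beta R$. Hence $\|z-\mu^*\|^2\le5\sqrt\beta R$.

The vector $z$ equals $1/2$ on $D(c,\pi)$ and is integral elsewhere. So $|z_e-\mu^*_e|\ge1/4$ on $D(c,\pi)\triangle H$, and the first inequality follows.

The tournament differs from $\pi$ exactly on $D(c,\pi)\triangle H$. Therefore the keys "one plus the number of predecessors" differ from the positions in $\pi$ by at most $160\sqrt\beta R$ in total. Fact 5(b) gives the second inequality.

For the third, sum $\min(\mu_e^*,1-\mu_e^*)=1/2-|\mu^*_e-z_e|$ over $D(c,\pi)\cap H$. By Cauchy–Schwarz, the sum is at least
$$\tfrac12(2-\beta-80\sqrt\beta)R-\sqrt{3R\cdot5\sqrt\beta R}\ \ge\ (1-45\beta^{1/4})R.\qquad◀$$

Let $h(a)$ be the number of pairs of $H$ containing $a$. Call $a$ *heavy* if $h(a)>R/N$, and let $E$ be the set of pairs of $H$ that contain a heavy candidate. We say that the critical state is *concentrated* if
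$$\sum_{e\in H}\min(\mu^*_e,1-\mu^*_e)\ge(1-\xi)R\qquad\text{and}\qquad|E|\ge\kappa R.\tag{2}$$
Section 5 handles concentrated states. Section 4 supplies the tools for the remaining case.

## 4 Moving Towards a Hidden Ranking

Let $c$ and $\tau$ be any two rankings. We look for a short step from $c$ that approaches rankings near $\tau$, without knowing which rankings these are. In this section, we rename the candidates so that $c$ is the identity. An *inversion* is a pair $a<b$ with $\tau(a)>\tau(b)$.

For a ranking $\pi$, let $g_\pi(a,\ell)$ be the decrease in the distance to $\pi$ when $a$ is moved $\ell\ge0$ places to the right in $c$:
$$g_\pi(a,\ell)=\#\{b\in(a,a+\ell]:\pi(b)<\pi(a)\}-\#\{b\in(a,a+\ell]:\pi(b)>\pi(a)\}.$$
Put $g(a)=\max_\ell g_\tau(a,\ell)\ge0$ and $G=\sum_ag(a)$. Call an inversion $(a,b)$ *steep* if $\tau(a)-\tau(b)>\Lambda(b-a)$. Let $T$ be the number of steep inversions.

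▶ **Theorem 8.** *For every ranking $\tau$ and every $\Lambda\ge1$, we have $d(c,\tau)\le C(\Lambda^2G+\Lambda T)$.*

The idea is that where no single move helps, $\tau$ has a long increasing subsequence. An inversion spanning such a region forces $\tau$ to drop abruptly at its end, and the drop creates steep inversions.

**Proof.** Let $t(b)$ count the steep inversions whose right endpoint is $b$. We claim that every inversion $(a,b)$, of length $L=b-a$, satisfies one of
$$\text{(i) } g(a)\ge\frac{L}{128\Lambda},\qquad\text{(ii) } t(b)\ge\frac{L}{128\Lambda},\qquad\text{(iii) }\sum_{x\in[a,b)}g(x)\ge\frac{L^2}{2^{15}\Lambda^2}.$$
Some $x\in[a,b)$ has $\tau(x)>\tau(x+1)$, and hence $g(x)\ge1$. This gives (iii) when $L<16\Lambda$.

Otherwise, put $\ell=\lfloor L/(16\Lambda)\rfloor\ge L/(32\Lambda)$, and suppose that all three conditions fail. Then $g(a)<\ell/4$, $t(b)<\ell/4$, and $\sum_{x\in[a,b)}g(x)<\ell^2/32$. Call $x\in[a,b)$ *good* if $g(x)<\ell/4$. Thus $a$ is good, and fewer than $\ell/8$ candidates in $[a,b)$ are not.

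Let $x<b-\ell$ be good. More than $3\ell/8$ candidates in $(x,x+\ell]$ have a larger $\tau$-value than $x$, and more than $\ell/4$ of these are good. The $\tau$-values are distinct integers, so some good $x'\in(x,x+\ell]$ satisfies
$$\tau(x')-\tau(x)\ge\ell/4\ge(x'-x)/4 .$$
Starting at $a$, repeat this step until reaching a good $x\in[b-2\ell,b-\ell)$. Then
$$\tau(x)\ge\tau(a)+(L-2\ell)/4>\tau(b)+L/8\ge\tau(b)+2\Lambda\ell .$$
More than $3\ell/8$ candidates $y\in(x,x+\ell]$ have $\tau(y)>\tau(x)$. Each satisfies $0<b-y<2\ell$, so $(y,b)$ is steep. This contradicts $t(b)<\ell/4$ and proves the claim.

At most $128\Lambda G$ inversions satisfy (i), and at most $128\Lambda T$ satisfy (ii). Among the intervals $[a,b)$ of inversions satisfying (iii), select disjoint ones greedily, longest first. Let their lengths be $L_1,L_2,\dots$. Every such interval meets a selected interval that is at least as long. At most $2L_j^2$ intervals of length at most $L_j$ meet the $j$-th selected one. So at most $2\sum_jL_j^2\le2^{16}\Lambda^2G$ inversions satisfy (iii). Adding the three counts proves the theorem. ◀

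Each of the two terms in Theorem 8 gives a step.

▶ **Lemma 9 (Steep step).** *For every integer $0\le t\le T$, one can compute a ranking $c'$ with $d(c,c')=t$ such that, for every ranking $\pi$,*
$$d(c',\pi)\le d(c,\pi)-t+16\,d(\pi,\tau)/\Lambda .$$

**Proof.** Sort the candidates by $\Lambda a+\tau(a)$, breaking ties as in $c$. The result differs from $c$ exactly on the steep inversions. Obtain $c'$ by performing the first $t$ swaps of a bubble sort from $c$ to this ranking.

Put $u(a)=|\pi(a)-\tau(a)|$. A steep inversion $(a,b)$ with $\pi(a)<\pi(b)$ satisfies $\Lambda(b-a)<u(a)+u(b)$. Charging it to the candidate with larger $u$ shows that there are at most $4\sum_a u(a)/\Lambda\le8d(\pi,\tau)/\Lambda$ such pairs. Swapping one of these increases the distance to $\pi$ by one. Every other swap decreases it by one. ◀

Let $\deg(a)$ be the number of inversions containing $a$, and let $\ell_a$ be the smallest $\ell$ attaining $g(a)$. Then $g(a)\le\deg(a)$ and $\ell_a\le2\deg(a)$.

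Given $\Delta>0$, put $U=\{a:\deg(a)\le\Delta\}$ and $G_U=\sum_{a\in U}g(a)$. The *random step* activates each $a\in U$ independently with probability $q$. An active candidate gets key $a+\ell_a+1/2$, and any other candidate gets key $a$. Sorting by these keys, with ties broken as in $c$, gives $c'$.

▶ **Lemma 10 (Random step).** *Let $D=d(c,\tau)>0$, and let $S$ consist of $m$ rankings. With probability at least $14/15-m\exp(-q^4D/(4\Delta))$, we have $d(c,c')\le120qD$ and, for all $\pi\in S$,*
$$d(c',\pi)\le d(c,\pi)-q\big(G_U-2d(\pi,\tau)-121qD\big).$$

**Proof.** A pair $a<b$ is reversed only if $a$ is active and $b\le a+\ell_a$. In that case, it is certainly reversed if $b$ is inactive. Let $Z$ count the pairs $a<b\le a+\ell_a$ with both candidates active. Then
$$d(c',\pi)\le d(c,\pi)-\sum_{a\text{ active}}g_\pi(a,\ell_a)+Z .$$
Since $\sum_a\ell_a\le4D$, Markov's inequality shows that each of the bounds $d(c,c')\le120qD$ and $Z\le120q^2D$ fails with probability at most $1/30$.

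Each pair $a<b$ is counted only in the gain of $a$. So the sum over active candidates has expectation at least $q(G_U-2d(\pi,\tau))$. The term of $a$ ranges over an interval of length at most $\ell_a$, and $\sum_{a\in U}\ell_a^2\le8\Delta D$. By Hoeffding's inequality, the sum falls $q^2D$ below its expectation with probability at most $\exp(-q^4D/(4\Delta))$. A union bound over $S$ finishes the proof. ◀

## 5 Covering All Possible Centers

In this section, the critical state is concentrated. We write $Q,\mu,v$ for $Q^*,\mu^*,v^*$, and feasibility refers to this $Q$. By (1), every feasible $\sigma$ satisfies $\|\sigma-\mu\|^2\le(1+\eta)R-v\le R$.

▶ **Theorem 11.** *From a concentrated critical state, one can deterministically compute a list of $\eta^{-O(1)}m^{O(\eta^2\log(1/\eta))}$ feasible rankings with the following property. Every $\sigma$ with $\mathtt{Obj}(Q,\sigma)\le R$ is within distance $(1-3\eta)R$ of a member of the list.*

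We first find $O(\log m)$ linear functionals that separate every feasible ranking from $\mu$. We then show that there are few nearly orthogonal vectors on which these functionals are large. A greedy procedure turns this packing bound into a cover.

Let $\bar x(a)$ be the expected position of $a$ under the critical lottery, and let $\rho$ be the ranking obtained by sorting by $\bar x$. Put $B=\{a:h(a)>\xi R/N\}$. Since $\sum_ah(a)\le12R$, there are at most $12N$ heavy candidates, and $|B|\le12N/\xi=O(\log m)$. For a vector $z$ and signs $\omega\in\{\pm1\}^B$, define
$$F_a(z)=\sum_{b>a,\ ab\in H}z_{ab}-\sum_{b<a,\ ba\in H}z_{ba},\qquad F_0(z)=\sum_{e\in E}(2\rho_e-1)z_e,$$
$$\Phi_\omega(z)=F_0(z)+8\sum_{a\in B}\omega_aF_a(z).$$

▶ **Lemma 12.** *For every feasible $\sigma$, there is an $\omega$ with $\Phi_\omega(\sigma-\mu)\ge\kappa R/8$.*

**Proof.** Put $z=\sigma-\mu$. Let $o(a)$ be the sum of $|z_e|$ over the pairs $e\notin H$ containing $a$. By (1) and (2), $\sum_ao(a)\le2(\eta+\xi)R\le4\xi R$.

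Without the restriction to $H$, the expression defining $F_a(z)$ would equal $\sigma(a)-\bar x(a)$. Also, $|F_a(z)|\le h(a)\le\xi R/N$ for $a\notin B$. Therefore
$$|\sigma(a)-\bar x(a)|\le\xi R/N+u(a),\qquad\text{where } u(a)=o(a)+\mathbf 1_{a\in B}|F_a(z)| .$$
By Fact 5(b), every pair $\{a,b\}\in D(\sigma,\rho)$ satisfies $|\sigma(a)-\sigma(b)|\le4\xi R/N$ or $|\sigma(a)-\sigma(b)|\le4\max(u(a),u(b))$. Every pair in $E$ contains a heavy candidate, so
$$|E\cap D(\sigma,\rho)|\le12N\cdot\frac{8\xi R}{N}+8\sum_au(a)\le128\xi R+8\sum_{a\in B}|F_a(z)| .$$
A pair of $E$ contributes at least $1/4$ to $F_0(z)$ if $\sigma$ and $\rho$ agree on it, and at least $-3/4$ otherwise. Hence $F_0(z)\ge|E|/4-|E\cap D(\sigma,\rho)|$. Taking $\omega_a$ to be the sign of $F_a(z)$ gives $\Phi_\omega(z)\ge\kappa R/4-128\xi R=\kappa R/8$. ◀

Let $f(z)$ be the vector with coordinates $F_0(z)/\sqrt{3|E|}$ and $F_a(z)/\sqrt{3h(a)}$ for $a\in B$. By Cauchy–Schwarz,
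$$\|f(z)\|\le\|z\|,\qquad\Phi_\omega(z)\le\Big(3|E|+192\sum_ah(a)\Big)^{1/2}\|f(z)\|\le49\sqrt R\,\|f(z)\|.\tag{3}$$

▶ **Lemma 13.** *Let $z_1,\dots,z_L$ have norm at most 1, with $\langle z_i,z_j\rangle\le\gamma$ for $i\ne j$. Let $f$ be a linear contraction into $\mathbb R^M$ with $\|f(z_i)\|^2\ge\beta$ for all $i$. If $0<\gamma\le\beta/10$, then $L<\gamma^{-(2k+1)}$, where $k=\lceil50\gamma^2M/\beta^2\rceil$.*

**Proof.** Choose $i$ and $j$ independently and uniformly. Put $X=\langle z_i,z_j\rangle$ and $X_0=\langle f(z_i),f(z_j)\rangle$. As matrices indexed by $i,j$, both $X_0$ and $X-X_0$ are positive semidefinite. So are all their entrywise products, which therefore have nonnegative expectation. Expanding gives $\mathbb EX^{2k+1}\ge0$ and $\mathbb EX^{2k}\ge\mathbb EX_0^{2k}$.

The matrix with entries $X_0^k$ has trace at least $L\beta^k$ and rank at most $r=\binom{M+k-1}{k}$. Its squared Frobenius norm is thus at least $L^2\beta^{2k}/r$. Hence $\mathbb EX^{2k}\ge\beta^{2k}/r$.

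Suppose $L\ge\gamma^{-(2k+1)}$. The positive part of $X^{2k+1}$ has expectation at most $\gamma^{2k+1}+1/L\le2\gamma^{2k+1}$. Since $\mathbb EX^{2k+1}\ge0$, it follows that $\mathbb E|X|^{2k+1}\le4\gamma^{2k+1}$. Jensen's inequality now gives $\mathbb EX^{2k}\le4\gamma^{2k}$. Consequently,
$$\frac{\beta^2}{\gamma^2}\le(4r)^{1/k}\le11\Big(1+\frac Mk\Big)\le11+\frac{11}{50}\cdot\frac{\beta^2}{\gamma^2},$$
which contradicts $\beta^2/\gamma^2\ge100$. ◀

**Proof of Theorem 11.** Define
$$\mathcal C_\omega=\{\sigma:\mathtt{Obj}(Q,\sigma)\le R,\ \Phi_\omega(\sigma-\mu)\ge\kappa R/8\},\qquad \mathcal C^+_\omega=\{\sigma\text{ feasible}:\Phi_\omega(\sigma-\mu)\ge\kappa R/16\}.$$
We use the following subroutine. It can be carried out by enumerating all rankings, and Appendix A implements it in polynomial time.

> Search$(\omega,y)$, where $y$ is $\mu$ or the mean of a given lottery on feasible rankings. Either report correctly that $\mathcal C_\omega$ is empty, or return $\sigma'\in\mathcal C_\omega^+$ such that $\langle\sigma'-\mu,y-\mu\rangle\le\langle\sigma-\mu,y-\mu\rangle+\eta R$ for all $\sigma\in\mathcal C_\omega$.

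We build lotteries with means $y_1,\dots,y_L$. Each is supported on a single set $\mathcal C^+_\omega$, and we maintain
$$\langle y_i-\mu,\,y_j-\mu\rangle\le6\eta R\qquad(i\ne j).\tag{4}$$
Call $\sigma$ *covered* if $\langle\sigma-\mu,y_j-\mu\rangle\ge4\eta R$ for some $j$. We process the sign vectors in turn, staying with $\omega$ until all of $\mathcal C_\omega$ is known to be covered. A report that $\mathcal C_\omega$ is empty finishes $\omega$. While $L=0$, we call Search$(\omega,\mu)$ and take any returned ranking as the first lottery.

For $L\ge1$, we run the multiplicative weights algorithm [16] with the $L$ lotteries as experts. In each round, it chooses a distribution over the experts and then sees their rewards, which lie in $[-R,R]$. After $O(\eta^{-2}\log(L+1))$ rounds, no expert's average reward exceeds the algorithm's average expected reward by more than $\eta R$.

In each round, let $y$ be the chosen mixture of the $y_j$, and let $\sigma'$ be returned by Search$(\omega,y)$.

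- If $\langle\sigma'-\mu,y-\mu\rangle\ge5\eta R$, then every $\sigma\in\mathcal C_\omega$ has $\langle\sigma-\mu,y-\mu\rangle\ge4\eta R$ and is covered. We move to the next sign vector.
- Otherwise, expert $j$ receives reward $\langle\sigma'-\mu,y_j-\mu\rangle$.

If the second case occurs in every round, we append the uniform lottery on the returned rankings and start again with the same $\omega$. The guarantee on rewards is exactly (4) for the new lottery.

By (3), the vectors $z_j=(y_j-\mu)/\sqrt R$ satisfy the hypotheses of Lemma 13 with $\gamma=6\eta$, $\beta=(\kappa/784)^2$ and $M=|B|+1=O(\log m)$. Hence $L\le\eta^{-3}m^{O(\eta^2\log(1/\eta))}$, and the process terminates. Our list is the union of the supports, which has size $O(\eta^{-2}L\log(L+1))$.

Finally, suppose $\mathtt{Obj}(Q,\sigma)\le R$. By Lemma 12, $\sigma$ lies in some $\mathcal C_\omega$, so it is covered by some lottery $j$. For $w$ drawn from that lottery,
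$$\mathbb E\,d(\sigma,w)=\|\sigma-\mu\|^2+\mathbb E\|w-\mu\|^2-2\langle\sigma-\mu,y_j-\mu\rangle\le(2+\eta)R-2v-8\eta R\le(1-3\eta)R .$$
Some $w$ in the support is at least this close to $\sigma$. ◀

## 6 Completing the proof of Theorem 1

**Description of the algorithm.** For a single guess $R$, we proceed as follows.

> **Algorithm 1** StreamCenter$(R)$.
>
> 1. Maintain the summary of Section 3, rejecting if it does.
> 2. If it reaches a concentrated critical state, stop updating it and build the list of Theorem 11. For each later input $\pi$, delete the members farther than $(2-2\eta)R$ from $\pi$. At the end, return a surviving member, or reject if there is none.
> 3. Otherwise, at the end of the stream, find a ranking $c$ feasible for $Q$, or establish that $\mathsf{OPT}(Q)>R$ and reject.
> 4. If there is no critical state, or if $v^*>(1/2+\sqrt{\beta_2})R$, return $c$.
> 5. Compute $\tau$ from $c$ and $H$. If $T\ge\theta R\ge1$, return the result of the steep step with $t=\lceil\theta R\rceil$.
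> 6. Take the random step with $\Delta=2R/N$. Return $c'$ if $d(c,c')\le\beta_2R/2$, and $c$ otherwise.

Randomness is used only in line 6, so whether the algorithm rejects is determined by the input.

▶ **Lemma 14.** *If Algorithm 1 rejects, then some $S'\subseteq S$ of size $\eta^{-O(1)}m^{O(\eta^2\log(1/\eta))}$ has $\mathsf{OPT}(S')>R$. Otherwise, with probability at least $9/10$, its output is within $(2-2\eta)R$ of every input.*

**Proof.** For a rejection in line 1 or 3, let $S'$ be $Q$ together with the last input read. For a rejection in line 2, let $S'$ be $Q^*$ together with one input responsible for each deletion. If some $\sigma$ had $\mathtt{Obj}(S',\sigma)\le R$, then a member of the list would be within $(1-3\eta)R$ of $\sigma$. No input in $S'$ could have deleted that member, a contradiction.

We now consider each way of returning a ranking.

*Line 2.* A survivor is feasible for $Q^*$. Inputs discarded before the critical state are handled by Lemma 6(c), and later inputs were checked directly.

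*Line 4.* Inputs discarded before any critical state are again handled by Lemma 6(c). Any other discarded input has $v_t\ge v^*>(1/2+\sqrt{\beta_2})R$, so it is not $\beta_2$-far, by Lemma 7.

In the two remaining cases, $|v^*-R/2|\le\sqrt{\beta_2}R$. Thus all of Lemma 7 applies for both $\beta_1$ and $\beta_2$.

*Line 5.* Here $\theta R\le t\le2\theta R$. An input that is not $\beta_1$-far ends within distance $(2-\beta_1+2\theta)R=(2-\theta)R$. For a $\beta_1$-far input $\pi$, Lemma 7 and the choice of $\Lambda$ give
$$16\,d(\pi,\tau)/\Lambda\le20480\,C\sqrt{\beta_1}\,\theta R\le\theta R/2 .$$
By Lemma 9, $d(c',\pi)\le(2+4\eta-\theta/2)R\le(2-2\eta)R$.

*Line 6.* An input that is not $\beta_2$-far ends within distance $(2-\beta_2/2)R$. So assume that a $\beta_2$-far input $\pi_0$ exists. Lemma 7 then gives
$$R\le d(c,\tau)\le4R,\qquad|H|\ge R,\qquad|D(c,\tau)\setminus H|\le d(\tau,\pi_0)+|D(c,\pi_0)\setminus H|\le720\sqrt{\beta_2}R .$$
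It also gives the first condition in (2). Since the critical state is not concentrated, $|E|<\kappa R$.

If $R<N$, then every candidate with $h(a)>0$ is heavy, so $E=H$. This is impossible, as $|H|\ge R$. Hence $R\ge N\ge1/\theta$. Since line 5 did not apply, $T<\theta R$. Theorem 8 now yields $G\ge R/(2C\Lambda^2)=8\kappa R$.

Let $\deg'(a)$ count the pairs of $D(c,\tau)\setminus H$ containing $a$, so that $\deg(a)\le h(a)+\deg'(a)$. If $a\notin U$ is not heavy, then $\deg(a)>2h(a)$, and so $\deg(a)\le2\deg'(a)$. Therefore
$$G-G_U\le\sum_{a\text{ heavy}}h(a)+2\sum_a\deg'(a)\le2\kappa R+2880\sqrt{\beta_2}R\le3\kappa R,$$
and $G_U\ge5\kappa R$.

The conclusion of Lemma 10 holds with probability at least $14/15-me^{-q^4N/8}\ge9/10$. In that event, $d(c,c')\le480qR\le\beta_2R/2$, so $c'$ is returned. For every $\beta_2$-far input $\pi$, both $2d(\pi,\tau)$ and $121q\,d(c,\tau)$ are at most $\kappa R$. Hence
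$$d(c',\pi)\le(2+4\eta-3q\kappa)R\le(2-2\eta)R .\qquad◀$$

**Proof of Theorem 1.** If all inputs are equal, return the first. Alongside this check, run Algorithm 1 in parallel for the guesses $R=\lfloor(1+\eta/2)^j\rfloor$, $j\ge0$, up to the first one that is at least $n^2$. Return the output of the smallest guess that is not rejected.

Since $\mathsf{OPT}(S)$ is an integer, some guess lies between $\mathsf{OPT}(S)$ and $(1+\eta/2)\mathsf{OPT}(S)$. That guess is not rejected. By Lemma 14, with probability at least $9/10$, the approximation factor is at most $(2-2\eta)(1+\eta/2)\le2-\eta$.

There are $O(\eta^{-1}\log n)$ guesses. Each stores $\eta^{-O(1)}m^{O(\eta^2\log(1/\eta))}$ rankings of $O(n\log n)$ bits. The maximum-variance lottery maximizes $\frac12\sum_{x,x'\in Q}\lambda_x\lambda_{x'}d(x,x')$ over the simplex. This concave quadratic program has $O(\eta^{-2})$ variables and a rational solution of $\eta^{-O(1)}\log n$ bits. The vector $\mu$ and the set $H$ are never stored, as their entries can be recomputed from these weights. Search and line 3 can enumerate rankings one at a time. This gives the stated space bound.

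For fixed $\eta$, Appendix A implements Search and line 3 in polynomial time with $n(\log n)^{O_\eta(1)}$ additional bits. There are $2^{|B|}=m^{O(1)}$ sign vectors, and all other steps take polynomial time. ◀

## 7 A Lower Bound for Any Number of Passes

In $k$-party set disjointness, player $j$ holds a set $X_j\subseteq[L]$. The sets are promised either to be pairwise disjoint, or to share one element and be otherwise disjoint. Every randomized blackboard protocol that distinguishes these cases with error at most $1/3$ communicates $\Omega(L/k)$ bits [17, 20].

**Proof of Theorem 2.** Let $k$ be the largest integer with $k2^k\le m$. For $y\in\{0,1\}^k$, obtain $\pi_y$ from the identity by swapping candidates $2i-1$ and $2i$ whenever $y_i=1$. Then $d(\pi_y,\pi_z)$ is the Hamming distance between $y$ and $z$. For any ranking $\sigma$, let $y(\sigma)$ be the string that disagrees with $\sigma$ on all $k$ of these pairs. Thus $d(\sigma,\pi_{y(\sigma)})\ge k$.

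Call two strings *remote* if their distance is at least $k/\alpha$. A uniformly random string is remote from a fixed one with probability at most $p=2^{-(1-H_2(1/\alpha))k}$. Put $L=\lfloor1/(4p)\rfloor$. We may assume $k\ge2$ and $L\ge1$, since otherwise the claimed bound is trivial.

Choose $z_1,\dots,z_L$ independently and uniformly. The probability that some string is remote from $k$ of them is at most $2^k(Lp)^k<1$. Fix a choice for which this does not happen.

Player $j$ forms the set $Y_j$ of strings that are not remote from any $z_i$ with $i\in X_j$. This set is nonempty because $Lp<1$. The players feed the rankings $\pi_y$, for $y\in Y_j$, to the algorithm in turn. The last player repeats a ranking to make the length exactly $m$. Let $\sigma$ be the output.

- If some $i$ lies in every $X_j$, then $\pi_{z_i}$ shows that $\mathsf{OPT}<k/\alpha$. A correct output has objective value below $k$, so $y(\sigma)$ lies in no $Y_j$.
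- If the $X_j$ are pairwise disjoint, a string lying in no $Y_j$ would be remote from $z_i$ for $k$ distinct indices $i$. So $y(\sigma)$ lies in some $Y_j$.

The players can therefore decide disjointness by announcing $y(\sigma)$ and testing membership. With $s$ bits of memory and $r$ passes, they communicate $O(rks)$ bits. Hence $rs=\Omega(L/k^2)$. Since $k\le\log_2m$ and $2^k=\Omega(m/\log m)$, the bound follows.

For $\alpha=2-\eta$, we have $1/\alpha\ge1/2+\eta/4$. Pinsker's inequality gives $1-H_2(1/\alpha)\ge\eta^2/(8\ln2)\ge\eta^2/6$. ◀

**Proof of Corollary 3.** Take $\eta$ to be a sufficiently small constant times $\sqrt{x/\log(1/x)}$. Then $1/\eta=O(\log m)$, and Theorem 1 uses at most $s^{1/4}\,n\log^{O(1)}m\le s$ bits. Conversely, factor $2-\eta$ with $s$ bits and $s$ passes forces $m^{\eta^2/6}=O(s^2\log^3m)$ by Theorem 2. Hence $\eta=O(\sqrt x)$. ◀

**Proof of Corollary 4.** Assume $\mathsf{OPT}(S)>0$, and run Algorithm 1 with $R=\mathsf{OPT}(S)/(2-\eta)$. No ranking has objective value at most $(2-2\eta)R$. So the algorithm rejects, and Lemma 14 supplies $S'$.

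For the lower bound, let $m=2^k$, let $S=\{\pi_y:y\in\{0,1\}^k\}$, and put $\alpha=2-\eta$. Then $\mathsf{OPT}(S)\ge k$. If $|S'|<m^{\eta^2/6}\le1/p$, a union bound gives a string that is remote from no member of $S'$. Thus $\mathsf{OPT}(S')<k/\alpha$. ◀

## 8 Conclusion

For arbitrary votes and small $\eta$, improving the folklore factor by $\eta$ in a stream costs a power of the number of voters. The exponent lies between $\Omega(\eta^2)$ and $O(\eta^2\log(1/\eta))$, and the upper bound is reached in one pass.

We have not closed the logarithmic gap. It enters only through Lemma 13, which ignores the fact that the vectors come from rankings. It also remains open to obtain a substantial value of $\eta_0$, and to determine the exponent for factors far below 2, where Theorem 2 applies but Theorem 1 does not.

## References

1. P. K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *Algorithmica*, 72(1):83–98, 2015.
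2. N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.
3. N. Alon, Z. Jin, and B. Sudakov. The Helly number of Hamming balls and related problems. Preprint, 2024.
4. Y. H. Y. Alvin and D. Chakraborty. Approximate maximum rank aggregation: beyond the worst-case. In *FSTTCS*, article 12, 2023.
5. S. Arora, A. Frieze, and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*, 92:1–36, 2002.
6. C. Bachmaier, F. J. Brandenburg, A. Gleißner, and A. Hofmeier. On the hardness of maximum rank aggregation problems. *Journal of Discrete Algorithms*, 31:2–13, 2015.
7. T. Biedl, F. J. Brandenburg, and X. Deng. On the complexity of crossings in permutations. *Discrete Mathematics*, 309(7):1813–1823, 2009.
8. A. Carmel, D. Das, and T.-L. Nguyen. A scalable and unified framework to weighted rank aggregation. arXiv:2605.09653, 2026.
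9. A. Chakrabarti, P. Ghosh, A. McGregor, and S. Vorotnikova. Vertex ordering problems in directed graph streams. In *SODA*, 2020.
10. D. Chakraborty, D. Das, and R. Krauthgamer. Clustering permutations: new techniques with streaming applications. In *ITCS*, 2023.
11. T. M. Chan and V. Pathak. Streaming and dynamic algorithms for minimum enclosing balls in high dimensions. In *WADS*, 2011.
12. D. Coppersmith, L. Fleischer, and A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. In *SODA*, 2006.
13. P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B*, 39(2):262–268, 1977.
14. C. Dwork, R. Kumar, M. Naor, and D. Sivakumar. Rank aggregation methods for the web. In *WWW*, 2001.
15. P. Elias. Error-correcting codes for list decoding. *IEEE Transactions on Information Theory*, 37(1):5–12, 1991.
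16. Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.
17. A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. In *STACS*, 2009.
18. M. M. Halldórsson, N. Matsakis, and P. Veselý. Streaming diameter of high-dimensional points. arXiv:2505.16720, 2025.
19. D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136, 1985.
20. T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.
21. G. A. Kabatiansky and V. I. Levenshtein. On bounds for packings on a sphere and in space. *Problems of Information Transmission*, 14(1):1–17, 1978.
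22. C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. In *STOC*, 2007.
23. M. Li, B. Ma, and L. Wang. On the closest string and substring problems. *Journal of the ACM*, 49(2):157–171, 2002.
24. P. Li and O. Milenkovic. Multiclass minmax rank aggregation. arXiv:1701.08305, 2017.
25. P. Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.
26. L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20(3):397–399, 1974.
27. Minimum enclosing balls in high dimensions: optimal approximation across models. arXiv:2612.12054, 2026.

## A Detailed Description of the Polynomial-Time Implementation

Both searches used by the algorithm reduce to a problem about constantly many rankings $x_1,\dots,x_K$, on candidates that carry one of $K$ labels. Rename the candidates so that $x_1$ is the identity.

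The *class* of a pair $a<b$ records the labels of $a$ and $b$ and their order in each $x_i$. A pair, or its class, is *disputed* if some $x_i$ inverts it. Let $I_\chi(\sigma)$ be the number of pairs of class $\chi$ inverted by $\sigma$. Let $I_0(\sigma)$ be the number of undisputed pairs inverted by $\sigma$.

▶ **Lemma 15.** *Fix $K$ and $\varepsilon>0$, and suppose that $d(x_1,x_i)\le KR$ for all $i$. In polynomial time and $n(\log n)^{O_{K,\varepsilon}(1)}$ bits, one can compute a family $\mathcal F$ of rankings with the following property. For every $\sigma$ with $d(\sigma,x_1)\le R$, some $\sigma'\in\mathcal F$ satisfies*
$$I_0(\sigma')\le I_0(\sigma)+\varepsilon R,\qquad|I_\chi(\sigma')-I_\chi(\sigma)|\le\varepsilon R\quad\text{for every disputed class }\chi .$$

**Proof.** It suffices to obtain errors $O(\varepsilon R)$, where the constants in $O(\cdot)$ depend only on $K$. We say *bounded* for quantities bounded in terms of $K$ and $\varepsilon$. Assume that $\lambda=1/\varepsilon$ is an integer.

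*Step 1: confining the candidates to windows.* Let $w_0(a)$ be the number of disputed pairs containing $a$. Then $|x_i(a)-a|\le w_0(a)$ and $\sum_aw_0(a)\le2K^2R$. Define
$$w_{j+1}(a)=\lambda\big(w_j(a)+\#\{b\ne a:|b-a|\le w_j(b)\}\big).$$
Each iteration multiplies the total by at most $3\lambda$.

Put $u(a)=|\sigma(a)-a|$, so that $\sum_au(a)\le2R$. For some $j<\lambda$, the candidates with $w_j(a)<u(a)\le w_{j+1}(a)$ have total $u$-value at most $2\varepsilon R$. The algorithm tries every $j$, so fix this one and write $w=w_j$. Define the key $k(a)$ to be $\sigma(a)$ if $u(a)\le w(a)$, and $a$ otherwise. Call $a$ *exceptional* if $u(a)>w_{j+1}(a)$.

- Among pairs with no exceptional candidate, $k$ ties or reorders at most $8\varepsilon R$ relative to $\sigma$, by Fact 5(b).
- An exceptional $a$ lies in $w_0(a)\le\varepsilon u(a)$ disputed pairs.
- If $a$ is exceptional and $k$ ties or inverts $\{a,b\}$, then $a$ lies between $b$ and $k(b)$. So $|b-a|\le w(b)$, and there are at most $\varepsilon u(a)$ such $b$.

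Thus $k$ has $O(\varepsilon R)$ ties and satisfies the desired inequalities with error $O(\varepsilon R)$. Moreover, $|k(a)-a|\le w(a)$, and $k$ takes each integer value at most twice.

Round every nonzero $w(a)$ up to a power of two, and call it the *weight* of $a$. The total weight $W$ is a bounded multiple of $R$. Choose $\delta\le1/4$ such that $1/\delta$ is a bounded power of two and $\delta W\le\varepsilon R$.

A *placement* gives each candidate $K$ real input keys and one real output key. The *reference placement* gives $a$ the keys $(x_1(a),\dots,x_K(a),k(a))$. The *signature* of an ordered pair consists of its labels and the signs ($-$, $0$ or $+$) of its $K+1$ key differences. A signature is *trivial* if all its signs are $+$ or all are $-$. The *statistic* of a placement is the vector counting the pairs of each nontrivial signature.

Suppose the reference keys are changed by a total of $O(\delta W)$. The argument of Fact 5(b), applied to the pairs not tied by $k$, shows that only $O(\varepsilon R)$ signatures change.

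*Step 2: splitting into pieces.* To *freeze* $a$ is to set all its keys to $a$. This changes each reference key by at most $w(a)$. Freeze all candidates of weight zero.

Group the possible values of $\log_2w(a)$ into consecutive blocks of length $\log_2(1/\delta)$. Freeze the candidates in every $(1/\delta)$-th block, choosing the residue class of least weight. Each maximal run of remaining blocks is a *band*. The smallest and largest possible weights $w_-,w_+$ in a band have bounded ratio. Weights in different bands differ by a factor of at least $1/\delta$.

For each band, cut the line at half-integers spaced $w_+/\delta$ apart. Freeze each candidate $a$ of the band whose *window* $[a-2w(a),a+2w(a)]$ contains a cut. By averaging, the best offset freezes at most a $4\delta$ fraction of the band's weight. A *piece* consists of the unfrozen candidates of one band between two consecutive cuts. The total frozen weight is at most $5\delta W$.

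*Step 3: boundedly many states for each piece.* Within each piece, round all keys to the nearest multiple of $\delta w_-$. The *type* of a candidate consists of its label, its weight and its rounded input keys. Allow as its output key any multiple of $\delta w_-$ within $(1+\delta)w(a)$ of its first input key. The rounded value of $k(a)$ is allowed, and all keys stay inside the window. The number of combinations of a type and an allowed key in a piece is at most some bounded number $J$.

A *state* of a piece specifies how many candidates of each type receive each output key. Candidates of the same type are interchangeable, so the states determine the statistic.

Call the first input key of a type its *default* output key. For a piece $P$, require every count for a non-default key to be a multiple of $\lceil\delta w_-|P|/(Jw_+)\rceil$. This leaves boundedly many states. Rounding the reference counts down sends at most $\delta w_-|P|/w_+$ candidates to their default keys, moving each by at most $2w_+$. Hence some choice of these states has a statistic within $O(\varepsilon R)$ of the reference statistic.

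*Step 4: combining the pieces.* For a piece $P$ in a given state, let $V_P$ be the statistic obtained by freezing all candidates outside $P$. Its entries sum to $O(\sum_{a\in P}w(a))$. We claim that, for every choice of states, the overall statistic is $\sum_PV_P+O(\delta W)$.

A pair inside one piece, or containing a frozen candidate, is counted correctly by this sum. A pair in different pieces of the same band is separated by a cut, so its signature is always trivial. Finally, let $a$ and $b$ lie in different bands, with $1\le w(b)\le\delta w(a)$. Unless the window of $b$ contains $a$ or a key of $a$, the pair is counted correctly by the piece of $a$ and is trivial for the piece of $b$. For each $a$, this condition excludes only $O(\delta w(a))$ candidates $b$. The claim follows.

Arrange the pieces as the leaves of a balanced binary tree. At a node of total weight $W'$, combine the state assignments retained by its two children in all possible ways. Classify the resulting sums $\sum_P V_P$ by a grid of side $\delta W'/\log_2n$, and retain one assignment from each occupied cell. This retains $(\log n)^{O_{K,\varepsilon}(1)}$ assignments at each node. Each level adds error at most $\delta W/\log_2n$ in each coordinate, so the total error is $O(\delta W)$.

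For each assignment retained at the root, sort the candidates by their output keys and add the result to $\mathcal F$. One of these placements has a statistic within $O(\varepsilon R)$ of the reference statistic. In particular, it has $O(\varepsilon R)$ tied pairs. Its input keys identify the class of all but $O(\varepsilon R)$ pairs correctly. The corresponding ranking therefore has the required counts. ◀

**Implementing line 3 of Algorithm 1.** Apply Lemma 15 to $Q$, repeating a ranking if necessary so that $K\ge2$. For $x\in Q$, we have
$$d(\sigma,x)=d(x_1,x)+I_0(\sigma)+\sum_{\chi\text{ disputed}}\pm I_\chi(\sigma),\tag{5}$$
where the signs depend only on $x$ and $\chi$. For fixed $\eta$, the number of classes is constant. So if $\varepsilon$ is small enough and $\mathsf{OPT}(Q)\le R$, then $\mathcal F$ contains a feasible ranking. We return one if it exists, and reject otherwise.

**Implementing Search$(\omega,y)$.** If $y=\mu$, put $y'=\mu$. Otherwise, we first replace the given lottery by a small one. Choose $k=64/\eta^2$ rankings $\sigma_1,\dots,\sigma_k$ from its support, one at a time, so that
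$$\Big\langle\sum_{j<i}(\sigma_j-y),\ \sigma_i-y\Big\rangle\le0 .$$
Such a choice exists because $y$ is the mean. Since $\|\sigma_i-y\|^2\le4R$, their average $y'$ satisfies $\|y'-y\|\le2\sqrt{R/k}$. Replacing $y$ by $y'$ therefore changes $\langle\sigma-\mu,y-\mu\rangle$ by at most $\eta R/4$ for every feasible $\sigma$.

Apply Lemma 15 to $Q$, the rankings $\sigma_i$, and $\rho$. All of them are within $16R$ of $x_1$; for $\rho$, this follows from Fact 5. The label of a candidate records whether it is heavy, whether it lies in $B$, and, if so, its sign $\omega_a$.

Both $\Phi_\omega(\sigma-\mu)$ and $\langle\sigma-\mu,y'-\mu\rangle$ are affine functions of the counts $I_\chi(\sigma)$ of the disputed classes, with coefficients of absolute value at most 17. Combine this with (5), and take $\varepsilon$ small enough in terms of $\eta$. Then for every $\sigma\in\mathcal C_\omega$ there is a $\sigma'\in\mathcal F\cap\mathcal C_\omega^+$ with
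$$\langle\sigma'-\mu,y'-\mu\rangle\le\langle\sigma-\mu,y'-\mu\rangle+\eta R/2 .$$
We return the member of $\mathcal F\cap\mathcal C^+_\omega$ that minimizes the left-hand side. Its error with respect to $y$ is at most $\eta R$. If $\mathcal F\cap\mathcal C^+_\omega$ is empty, then so is $\mathcal C_\omega$, and we report this.
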